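\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cc}{\overline{\mathbb{C}}_+}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\thesection}{\Roman{section}}

\title{On the Degree of Gain Scheduling for\\ Internal Models Learned by Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Cai's distributed internal model design, each linear agent learns the exosystem's minimal polynomial by consensus, places it in a companion-form internal model, and keeps recomputing its stabilizing gain. We ask for the least degree of that gain as a polynomial in the learned coefficients, when the stabilizer may have any order and the frequencies lie in a known compact set free of transmission zeros. Degree one always suffices, and gives robust regulation without steering the estimates around the zeros. Consensus on coefficients can be more demanding than consensus on roots. For a single-input single-output agent whose closed right half-plane zeros are $\nu\ge1$ simple positive numbers, stabilizing every possible intermediate estimate takes degree exactly $\nu$ once enough frequencies share a band. For single-output agents and connected frequency sets, we give a necessary and sufficient condition for a constant gain. For multivariable agents with a zero in the open right half-plane, we show that a constant gain can serve asymptotically $C\log\log(1/\eps)/(\eps\log(1/\eps))$ frequencies in a band of relative width about $\eps$, and no more, with an explicit constant $C$.
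\end{abstract}

\section{Introduction}

Robust output regulation requires a controller that contains a model of the exosystem, together with a stabilizer for the plant augmented by that model \cite{Dav,FW}. In a network, most agents do not know the exosystem, so neither part is available to them in advance.

A solution for uncertain and possibly non-minimum-phase agents is given by Cai \cite{Cai} and developed in \cite{KCK}. The agents run consensus on the roots of the exosystem's minimal polynomial. Each builds a companion-form internal model from its current estimate and obtains a stabilizing gain by, for instance, pole assignment. The gain is then a rational function of the estimate, and the estimated roots are led around imaginary transmission zeros along semicircles so that it stays defined. Avoiding the zeros is also the reason given in \cite[Remark~3]{Cai} for averaging roots instead of coefficients. Thus an agent retunes its stabilizer throughout the learning process. How much of this retuning is necessary appears not to have been asked.

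In two familiar situations one stabilizer serves a range of frequencies. High gain does so for minimum-phase plants, as in adaptive internal model design \cite{SIM}. Low gain does so for stable plants when the frequencies stay near known distinct values \cite{HP}. For general plants, adaptive designs recompute the gain from the identified exosystem; a recent example is \cite{LW}. Simpler dependence on the internal model has been pursued by selective plant inversion \cite{CT} and by convex optimization over finitely many frequencies \cite{KE}. On a compact parameter set, polynomial gains of some degree exist by approximation (cf.\ \cite{Bli}). We know of no earlier result that determines the necessary degree, or that characterizes when a non-minimum-phase plant needs no retuning.

In this paper we keep the internal model of \cite{Cai}, allow fixed stabilizer dynamics of any order, and minimize the degree of the gain in the learned coefficients. The frequencies are assumed to lie in a known compact set free of transmission zeros. There are four contributions. First, an affine gain always suffices, and it makes the semicircular detours unnecessary. Second, for single-input single-output agents whose closed right half-plane zeros are simple and positive, stability at every intermediate estimate of coefficient consensus costs one degree per zero when a band holds enough frequencies. These estimates never meet a zero, so the advantage of roots is different from the one identified in \cite{Cai}. Third, for single-output agents and connected frequency sets, we characterize constant gains by a polynomial inequality. Fourth, for multivariable agents with open right half-plane zeros, we find the sharp asymptotic number of frequencies in a narrow band that a constant gain can serve.

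Our constant-gain construction starts from the positive-real formulation of rank-one robust stabilization due to Rantzer and Megretski \cite{RM}, whose duality is studied in \cite{GR}. What is special here is that the dual variables reduce to two polynomials of bounded degree. The affine construction substitutes a transfer function for the variable of a polynomial, a device familiar from \cite{PT}. The use of analytic interpolation at unstable zeros to limit robustness goes back to \cite{Tan}.

Section~II poses the problem and Section~III describes the controller. Section~IV states and proves the results. Section~V gives an example, and Section~VI concludes.

\section{Problem Formulation}

As in \cite{Cai}, agents $i=1,\dots,N$ and an exosystem (node $0$) obey
\begin{equation}\label{eq:agent}
\dot x_i=A_ix_i+B_iu_i+P_iw_0,\qquad z_i=C_ix_i+D_iu_i+Q_iw_0,\qquad \dot w_0=S_0w_0 .
\end{equation}
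Agent $i$ hears node $j$ with weight $a_{ij}(t)\ge0$. The weights are bounded and piecewise continuous, and their nonzero values are bounded away from zero. Agent $i$ holds an estimate $w_i$ of $w_0$ and measures $e_i=C_ix_i+D_iu_i+Q_iw_i$.

The spectrum of $S_0$ is imaginary. We write its minimal polynomial as $p_{\beta_0}$, where
\[
p_\beta(s):=s^\kappa\prod_{l=1}^{\ell}(s^2+\beta_l^2),\qquad \kappa\in\{0,1\},\quad \ell\ge1,\quad k:=2\ell+\kappa .
\]
Frequencies may be zero or repeated. The agents know $k$ and a compact set $\Omega\subset[0,\infty)^\ell$ containing $\beta_0$. Put
\[
\cR(\Omega):=\{p_\beta:\beta\in\Omega\},\qquad \cH(\Omega):=\operatorname{conv}\cR(\Omega).
\]
If $\Omega$ is convex and the initial estimates lie in $\cR(\Omega)$, then consensus on roots stays in $\cR(\Omega)$, while consensus on coefficients moves in $\cH(\Omega)$.

We drop the index $i$ when discussing one agent, which has $n$ states, $m$ inputs and $q$ outputs. For $p(s)=s^k+c_1s^{k-1}+\dots+c_k$, let $(G(p),H)$ consist of $q$ diagonal copies of the controllable companion pair of $p$. Thus
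\[
(sI-G(p))^{-1}H=\Pi(s)/p(s),\qquad \Pi(s):=I_q\otimes[1\ \ s\ \cdots\ s^{k-1}]^\top .
\]
We consider compensators
\begin{equation}\label{eq:comp}
\dot\eta=G(p)\eta+He,\qquad \dot\xi=E\xi+F_1e+F_2\eta+F_3u,\qquad u=K_1(p)\xi+K_2(p)\eta ,
\end{equation}
where $E,F_1,F_2,F_3$ are constant and $\xi$ has any finite dimension. The compensator of \cite{Cai} is of this form, with $\xi$ an observer state.

Let $M(p)$ be the closed-loop matrix of the agent and \eqref{eq:comp}. For a family $\mathcal F$ of monic polynomials of degree $k$, let $d(\mathcal F)$ be the least $d$ for which some compensator \eqref{eq:comp} has both of the following properties:
\begin{itemize}
\item the entries of $K=[K_1\ K_2]$ are polynomials of total degree at most $d$ in $c_1,\dots,c_k$;
\item $M(p)$ is Hurwitz for every $p\in\mathcal F$.
\end{itemize}
Set $d(\mathcal F)=\infty$ if there is no such $d$. Degree zero means that only the internal model is updated.

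\medskip
\emph{Problem.} Determine $d(\cR(\Omega))$ and $d(\cH(\Omega))$.
\medskip

Notation: $\iota=\sqrt{-1}$, and $\Cp$, $\Cc$ are the open and closed right half-planes. The ring of proper real rational functions with no poles in $\Cc$ is denoted by $\cS$.

\section{Structure of Distributed Controller}

The following assumptions are in force throughout. They are those of \cite{Cai}, with the last one imposed on all of $\Omega$.

(A1) Every $(A_i,B_i)$ is stabilizable.

(A2) Every $(C_i,A_i)$ is detectable.

(A3) The minimal polynomial of $S_0$ is $p_{\beta_0}$ for some $\beta_0\in\Omega$.

(A4) There is $T>0$ such that, in the union of the communication digraphs over any interval of length $T$, every agent is reachable from node $0$.

(A5) No root of any $p_\beta$, $\beta\in\Omega$, is a zero of any agent.

\smallskip
A (transmission) \emph{zero} is a root of the greatest common divisor of the $(n+q)$-minors of $\left[\begin{smallmatrix}A-sI&B\\ C&D\end{smallmatrix}\right]$. Let $Z(s)$ be the monic polynomial whose roots are the zeros in $\Cp$, with multiplicity, and let $\nu:=\deg Z$.

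\medskip
{\bf Distributed estimates.} Agent $i$ runs \eqref{eq:comp} with $p=p_{\beta_i(t)}$, where $\beta_i(t)\in\R^\ell$ and
\begin{equation}\label{eq:cons}
\dot\beta_i=\sum_{j=0}^N a_{ij}(\beta_j-\beta_i),\qquad
\dot S_i=\sum_{j=0}^N a_{ij}(S_j-S_i),\qquad
\dot w_i=S_iw_i+\sum_{j=0}^N a_{ij}(w_j-w_i).
\end{equation}
These are the updates of \cite{Cai} without the detour. Under (A3) and (A4), the errors $\beta_i-\beta_0$, $S_i-S_0$ and $w_i-w_0$ decay exponentially from all initial values \cite[Lemma~3]{Cai}.

\medskip
{\bf The closed loop.} For a given gain, the value of the closed-loop characteristic polynomial at $s$ depends on $p$ only through the number $p(s)$.

\begin{lem}\label{lem:char}
For each value of $K$ there is a polynomial $\Phi(s,\lambda)$ such that $\det(sI-M(p))=\Phi(s,p(s))$ for all $p$. It has the form
\[
\Phi(s,\lambda)=\chi_0(s)\det(\lambda I_q-T(s)),
\]
with $\chi_0$ monic and $T(s)=O(s^{k-1})$ at infinity, and $Z$ divides $\Phi(s,0)$. If $q=1$, then $\Phi=\lambda\chi_0+Z\chi_1$ for a polynomial $\chi_1(s)$. If $m=1$, then $\Phi$ is affine in $K$.
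\end{lem}

{\it Proof.} Define
\[
\Phi(s,\lambda):=\det\begin{bmatrix}
sI-A&0&-B&0\\
-F_1C&sI-E&-F_1D-F_3&-F_2\Pi\\
0&-K_1&I_m&-K_2\Pi\\
-C&0&-D&\lambda I_q
\end{bmatrix}.
\]
The leading $3\times3$ block has determinant $\chi_0$, the characteristic polynomial of the $(x,\xi)$ system with $\eta$ as an input. Its Schur complement is $\lambda I-T$, where $T$ is the proper transfer matrix from $\eta$ to $e$ multiplied by $\Pi$. Closing the loop gives $\det(sI-M)=\chi_0\,p^q\det(I-T/p)=\Phi(s,p(s))$.

At $\lambda=0$, the first and last block rows form, up to sign, the matrix defining the zeros, padded with zero columns. Laplace expansion along these rows shows that $Z$ divides $\Phi(s,0)$. The case $q=1$ follows. If $m=1$, then $K$ occurs in only one row. \hfill$\square$

\medskip
{\bf Construction of the stabilizer.} Choose $K_0,L_0$ with $A+BK_0$ and $A-L_0C$ Hurwitz, and put
\[
\dot{\hat x}=A\hat x+Bu+L_0(e-C\hat x-Du),\qquad u=K_0\hat x+u'.
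\]
The system from $u'$ to $e$ is internally stable, with transfer matrix $T_0=(C+DK_0)(sI-A-BK_0)^{-1}B+D$.

Since $\cS$ is a principal ideal domain, the $q$-minors of $T_0$ generate an ideal $g\cS$. Combining the adjugates of the corresponding submatrices gives $W\in\cS^{m\times q}$ with $T_0W=gI_q$. For $m=q=1$ we take $g=T_0$ and $W=1$. Near each point of $\Cc$, the matrix defining the zeros is equivalent to $\operatorname{diag}(I_n,T_0)$. Hence $g$ and the agent have the same zeros in $\Cc$, with the same multiplicities. Define the ideal
\[
\cI:=g\,(s+1)^{-2}\cS .
\]

\begin{lem}\label{lem:syn}
Let $X_p$ and $Y_p$ be polynomials of degree at most $d$ in $c_1,\dots,c_k$, with coefficients in $(s+1)^{-k}\cS$ and $\cI$ respectively, and with $s^kX_p(s)\to1$ at infinity for all $c$. Suppose that $pX_p+Y_p$ has no zero in $\Cc$ for $p\in\mathcal F$. If $X_p$ is independent of $p$, or if $m=q=1$, then $d(\mathcal F)\le d$.
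\end{lem}

{\it Proof.} Put $\tilde X_p=(s+1)^kX_p$ and $\tilde Y_p=(s+1)Y_p/g$. The coefficients of $1-\tilde X_p$ and $\tilde Y_p$ are stable and strictly proper. The signal $y=(s+1)^{k-1}e/p$ is a fixed linear function of $\eta$. In the first case use
\[
y'=y+(1-\tilde X)y',\qquad u'=-W\tilde Y_p\,y' .
\]
In the second case use $u'=(1-\tilde X_p)(u-K_0\hat x)-\tilde Y_p\,y$. In both cases realize the filter belonging to each monomial in $c$ by a separate stable system, and multiply its output by that monomial. This gives a compensator \eqref{eq:comp} whose gain has degree at most $d$. By the return difference formula, $\det(sI-M(p))$ equals a Hurwitz polynomial times
\[
\big(p\tilde X_p+g\tilde Y_p(s+1)^{k-1}\big)^q=\big((s+1)^k(pX_p+Y_p)\big)^q ,
\]
which has no zero in $\Cc$. \hfill$\square$

\section{Main Results}

The first two results compare roots with coefficients.

\begin{thm}\label{thm:affine}
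Under (A1)--(A5), every agent has $d(\cR(\Omega))\le1$. With the resulting compensators and the updates \eqref{eq:cons}, $z_i(t)\to0$ exponentially for all initial conditions and all agent data in an open neighborhood of the nominal data. The neighborhood does not depend on $\beta_0\in\Omega$.
\end{thm}

\begin{thm}\label{thm:hull}
Let $m=q=1$, and let the zeros in $\Cc$ be $\nu\ge1$ simple positive numbers. Fix $\kappa$ and $0\le a<b$. Then $d(\cH([a,b]^\ell))\le\nu$ for every $\ell$, with equality for all sufficiently large $\ell$.
\end{thm}

It remains to decide when $d(\cR(\Omega))=0$. For real $\omega$ put
\[
P_\beta(\omega):=\iota^{-k}p_\beta(\iota\omega)=\omega^\kappa\prod_{l}(\omega^2-\beta_l^2),\qquad
\underline P:=\min_{\beta\in\Omega}P_\beta,\qquad \overline P:=\max_{\beta\in\Omega}P_\beta .
\]
An \emph{obstruction} is a pair of real polynomials $R,V$, with $V\not\equiv0$, $V\ge0$ on $\R$ and $\deg V\le2\nu-2$, such that
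\begin{equation}\label{eq:obs}
\underline P(\omega)V(\omega)\le |Z(\iota\omega)|^2R(\omega)\le\overline P(\omega)V(\omega)\qquad(\omega\in\R).
\end{equation}
Letting $\omega\to\infty$ shows that $R\not\equiv0$ and $\deg R\le k-2$. There is no obstruction if $\nu=0$.

\begin{thm}\label{thm:const}
Let $\Omega$ be connected.
\begin{enumerate}
\item[(i)] If there is no obstruction, then $d(\cR(\Omega))=d(\cH(\Omega))=0$.
\item[(ii)] If $q=1$ and there is an obstruction, then $d(\cR(\Omega))=1$.
\item[(iii)] For any $q$, if a real polynomial $P$ satisfies $\underline P\le P\le\overline P$ on $\R$ and $P(-\iota\zeta)=0$ for a zero $\zeta\in\Cp$, then $d(\cR(\Omega))=1$.
\end{enumerate}
In particular, if $q=1$ or $\nu\le1$, a constant gain exists if and only if there is no obstruction.
\end{thm}

\begin{thm}\label{thm:band}
Let $\nu\ge1$, with $m$ and $q$ arbitrary. Fix $\kappa$ and $\omega_0>0$ such that $s^\kappa(s^2+\omega_0^2)$ vanishes at no zero of the agent. Let $\Omega=\{\beta\in[0,\infty)^\ell:|\beta_l^2/\omega_0^2-1|\le\eps\text{ for all }l\}$, and define
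\[
\sigma:=\max_{Z(\zeta)=0}\re\frac{2\omega_0\zeta}{\zeta^2+\omega_0^2}>0,\qquad
\ell_*(\eps):=\frac{\pi}{\sigma}\,\frac{\log\log(1/\eps)}{\eps\log(1/\eps)} .
\]
For each $\delta\in(0,1)$ and all sufficiently small $\eps$,
\[
d(\cR(\Omega))=\begin{cases}0&\text{if }\ell\le(1-\delta)\ell_*(\eps),\\ 1&\text{if }\ell\ge(1+\delta)\ell_*(\eps).\end{cases}
\]
\end{thm}

\begin{cor}\label{cor}
(a) Fix an agent, $\kappa$, and a band $[a,b]$ with $a<b$ for which (A5) holds. Then $d(\cR([a,b]^\ell))=0$ for every $\ell$ if and only if the agent has no zero in $\Cp$.

(b) Fix $\Omega=\prod_l[a_l,b_l]$ with $0<a_l<b_l$. Then $d(\cR(\Omega))=0$ for every agent satisfying (A1), (A2) and (A5) if and only if the intervals have pairwise disjoint interiors.
\end{cor}

Some comments on the scope of these statements precede the proofs.

{\it Remark 1:} In Theorem~\ref{thm:affine}, $\Omega$ may have components on both sides of an imaginary zero, and the estimates may pass through that zero. The gain remains defined, and stability of the frozen loop is lost for at most a bounded time. The detour radius in \cite{Cai} uses the distance between the exosystem's spectrum and the imaginary zeros. Our compact set $\Omega$ also supplies an upper bound on the frequencies, which \cite{Cai} does not need.

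{\it Remark 2:} Theorem~\ref{thm:hull} concerns the requirement, adopted in \cite{Cai}, that every intermediate estimate be stabilized. Asymptotic regulation alone needs stability only at the limit. The stronger requirement matters when contact with node $0$ is infrequent, since coefficient consensus can then stay near any point of $\cH(\Omega)$ for a long time.

A nonreal zero $\zeta\in\Cp$ makes $d(\cH([a,b]^\ell))$ infinite for large $\ell$. Indeed, $\rho=(\zeta^2+b^2)/(\zeta^2+a^2)$ is nonreal, so $0\in\operatorname{conv}\{1,\rho,\dots,\rho^\ell\}$ for large $\ell$. Some $p$ in the hull then vanishes at $\zeta$, and Lemma~\ref{lem:char} applies.

{\it Remark 3:} The lower bounds hold for stabilizers of every order, but they concern the architecture \eqref{eq:comp}. They make no claim about other realizations of the internal model, since a parameter-dependent change of coordinates can absorb part of the gain.

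\medskip
We use two further lemmas, proved in the Appendix. Let $\mathcal A$ be the algebra of functions that are analytic in $\Cp$, continuous on $\Cc\cup\{\infty\}$, and satisfy $f(\bar s)=\overline{f(s)}$. It carries the supremum norm, and $\cS$ is dense in it.

\begin{lem}\label{lem:approx}
Suppose $Y\in\mathcal A$ vanishes at infinity and at the imaginary zeros of the agent, and $Y/Z$ is analytic in $\Cp$. Then $Y$ lies in the closure of $\cI$.
\end{lem}

For $s\in\Cp$, let $d\mu_s=\frac1\pi\re\frac1{s-\iota\omega}\,d\omega$ be the Poisson measure.

\begin{lem}\label{lem:int}
Put $v=\omega^2-1$, $\sigma(s)=\re\frac{2s}{s^2+1}$, and
$I(s)=\int\log\big((1+\eps/|v|)^\ell-1\big)\,d\mu_s$.
Uniformly for $\eps\le1/2$, $\ell\eps\le1$, and $s$ in a compact subset of $\Cp$,
\[
I(s)=\log(\ell\eps)+\frac{\sigma(s)}{\pi}\,\ell\eps\log\frac1\eps+O(1).
\]
\end{lem}

\medskip
{\it Proof of Theorem~\ref{thm:affine}.} We first stabilize a single oscillator with a fixed filter, and then substitute that loop into $p$.

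Let $\Gamma\subset\iota\R$ be the compact set of all roots of all $p_\beta$, $\beta\in\Omega$. By (A5), $(1+s)^3/g$ is analytic near $\Gamma$. By Runge's theorem, it is a uniform limit near $\Gamma$ of polynomials in $1/(s+1)$, which may be taken real by symmetry. Hence there are $L\in\cI$ arbitrarily close to $1+s$ on a fixed neighborhood of $\Gamma$.

Put $\alpha=L(0)$ if $0\in\Gamma$, and $\alpha=1$ otherwise. Let $\psi=(L-\alpha)/s$. For a close enough approximation, $\alpha>0$ and $\re\psi>0$ on a neighborhood $\mathcal U$ of $\Gamma$; at the origin this uses Cauchy's estimates. Fix such an $L$. For small $\epsilon>0$ we claim that
\begin{equation}\label{eq:one}
s^2+\theta^2+\epsilon L(s)\ne0\qquad(s\in\Cc,\ \iota\theta\in\Gamma).
\end{equation}
Outside $\mathcal U$ this holds because $|s^2+\theta^2|$ is bounded below and $L$ is bounded. At a nonzero $s\in\mathcal U\cap\Cc$, the expression divided by $s$ is $s+(\theta^2+\epsilon\alpha)/s+\epsilon\psi(s)$, which has positive real part. We may assume that $0\in\mathcal U$ only if $0\in\Gamma$, and then the value at $0$ is $\theta^2+\epsilon\alpha>0$. This proves \eqref{eq:one}.

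If $\kappa=1$, then also $s+\epsilon L\ne0$ on $\Cc$ for small $\epsilon$. A root would satisfy $|s|\le\epsilon\|L\|$, and $\re L>0$ near $0$.

Now set $X=(s+1)^{-k}$, $c_0=1$, and
\begin{equation}\label{eq:Y}
Y_p=\sum_{j=0}^{\ell}c_{2j}\,\frac{(s+\epsilon L)^\kappa(s^2+\epsilon L)^{\ell-j}-s^{k-2j}}{(s+1)^k}.
\end{equation}
Each fraction belongs to $L\cS\subset\cI$, and $Y_p$ is affine in $c$. For $p=p_\beta$,
\[
pX+Y_p=(s+1)^{-k}(s+\epsilon L)^\kappa\prod_{l}(s^2+\beta_l^2+\epsilon L),
\]
which has no zero in $\Cc$. Lemma~\ref{lem:syn} gives $d(\cR(\Omega))\le1$.

The regulation argument follows \cite{Cai}. By compactness, $M(p_\beta)$ stays Hurwitz for all $\beta\in\Omega$ on one neighborhood of the nominal data. For such data, the closed-loop state obeys $\dot\varsigma=M(p_{\beta_i(t)})\varsigma+N_1w_0+N_2w_i$ with constant $N_1,N_2$. Solve $\Sigma S_0=M(p_{\beta_0})\Sigma+N_1+N_2$. In each companion block, let $\Sigma_1$ be the first row of $\Sigma$. The equation forces the subsequent rows to be $\Sigma_1S_0,\dots,\Sigma_1S_0^{k-1}$, and the corresponding steady-state error to be $\Sigma_1p_{\beta_0}(S_0)w_0=0$.

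The difference $\tilde\varsigma=\varsigma-\Sigma w_0$ satisfies
\[
\dot{\tilde\varsigma}=(M(p_{\beta_0})+\tilde M)\tilde\varsigma+\tilde M\Sigma w_0+N_2(w_i-w_0),\qquad \tilde M:=M(p_{\beta_i(t)})-M(p_{\beta_0}).
\]
Since $M(p_\beta)$ is polynomial in $\beta$, $\tilde M$ is bounded and decays exponentially. So does the forcing, because $w_0$ grows at most polynomially. Variation of constants and Gronwall's inequality show that $\tilde\varsigma$, and hence $z_i$, decays exponentially. \hfill$\square$

\medskip
{\it Proof of Theorem~\ref{thm:hull}.} Let the zeros be $\zeta_1,\dots,\zeta_\nu$, and write $\cH=\cH([a,b]^\ell)$.

\emph{Upper bound.} The polynomial $r(p)=\prod_jp(\zeta_j)$ has degree $\nu$ in $c$ and is positive on the compact set $\cH$. Put
\[
\Theta=\prod_j\frac{s-\zeta_j}{s+\zeta_j},\qquad \psi=\frac{s\,\Theta}{s+\rho},\qquad \Psi_p=r(p)(1-\psi)+\psi .
\]
As $\rho\to\infty$, $\psi-s/(s+\rho)\to0$ uniformly on $\Cc$, because $s(\Theta-1)$ is bounded there. Also $0\le\re\frac{s}{s+\rho}\le1$. So for a large fixed $\rho$, $\re\Psi_p$ has a positive lower bound on $\Cc$, uniformly for $p\in\cH$.

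Choose $X_j\in(s+1)^{-k-1}\cS$ with $X_j(\zeta_i)=\delta_{ij}$, and set
\[
X_p=\frac{\Theta}{(s+1)^k}+\sum_jX_j\prod_{i\ne j}p(\zeta_i),\qquad Y_p=\Psi_p-pX_p .
\]
Both have degree at most $\nu$ in $c$. For every $c\in\R^k$, $Y_p$ lies in $\cS$ and vanishes at each $\zeta_j$ and at infinity. The same is therefore true of its coefficients. By Lemma~\ref{lem:approx}, we may replace these by nearby elements of $\cI$ while keeping $\re(pX_p+Y_p)>0$ for $p\in\cH$. Lemma~\ref{lem:syn} gives $d(\cH)\le\nu$.

\emph{Lower bound.} Suppose that $d(\cH)\le\nu-1$ for infinitely many $\ell$. For such an $\ell$, allow $p$ to have a leading coefficient $c_0$, and homogenize the closed-loop polynomial. By Lemma~\ref{lem:char},
\begin{equation}\label{eq:hom}
f(s;p):=c_0^\nu\det(sI-M(p/c_0))=p(s)f_0(s;p)+c_0Z(s)f_1(s;p),
\end{equation}
where $f_0,f_1$ are forms of degree $\nu-1$ in the coefficients of $p$. Let $\mathcal K$ be the cone of positive multiples of elements of $\cH$. For $p\in\mathcal K$, $f(\cdot\,;p)$ is Hurwitz and is positive on $(0,\infty)$. Fix a further point $\zeta_0>0$ different from the zeros.

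\emph{Step 1: the values of $f$ at $\zeta_0,\dots,\zeta_\nu$ are comparable.} For $p,p'\in\mathcal K$ and $s\in\Cp$, the polynomial $t\mapsto f(s;(1-t)p'+tp)$ has degree at most $\nu$ and no root in $[0,1]$. Its argument thus changes by at most $\nu\pi$ on $[0,1]$. Integrating its logarithmic derivative gives an analytic logarithm of $f(s;p)/f(s;p')$ on $\Cp$ whose imaginary part is bounded by $\nu\pi$. The Borel--Carath\'eodory inequality yields
\begin{equation}\label{eq:harnack}
C_0^{-1}\frac{f(\zeta_0;p)}{f(\zeta_0;p')}\le\frac{f(\zeta_j;p)}{f(\zeta_j;p')}\le C_0\frac{f(\zeta_0;p)}{f(\zeta_0;p')},
\end{equation}
where $C_0$ depends only on $\zeta_0,\dots,\zeta_\nu$.

\emph{Step 2: a simplex in $\mathcal K$.} Let $\lambda_j(p)=p(\zeta_j)$ for $0\le j\le\nu$, and let $\lambda_{\nu+1}(p)$ be the coefficient of top degree. On even polynomials of degree at most $2\nu+2$, these functionals form a basis of the dual space. Let $\pi^\circ$ be a product of $\nu+1$ distinct factors $s^2+\theta^2$ with $\theta\in(a,b)$. For $0\le i\le\nu+1$, define $\pi_i$ by
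\[
\lambda_j(\pi_i)=(1+\epsilon\delta_{ij})\lambda_j(\pi^\circ).
\]
For a small fixed $\epsilon>0$, each $\pi_i$ is a positive multiple of a product of the same kind.

Write $\ell=J(\nu+1)+J'$ with $0\le J'\le\nu$. Put $p_i=s^\kappa(s^2+b^2)^{J'}\pi_i^J\in\mathcal K$, and $p^t=\sum_it_ip_i$ for $t\in\R^{\nu+2}$. Then
\[
\Lambda_j(t):=\frac{\lambda_j(p^t)}{\lambda_j(p_j)}=t_j+(1+\epsilon)^{-J}\sum_{i\ne j}t_i ,
\]
so the linear map $\Lambda$ tends to the identity as $\ell\to\infty$.

\emph{Step 3: passage to the limit.} For $0\le j\le\nu$ let $\phi_j(t)=\gamma f(\zeta_j;p^t)/f(\zeta_j;p_0)$, where $\gamma>0$ makes the maximum of $\phi_0$ on the unit simplex equal to one. These are forms of degree $\nu$ in $\nu+2$ variables. By \eqref{eq:harnack}, along a subsequence they converge to forms $\phi_j^*$ with $\phi_0^*\ne0$ and $0\le\phi_0^*\le C_0\phi_j^*$ on the simplex.

By \eqref{eq:hom}, $\phi_j$ vanishes where $\Lambda_j=0$ for $1\le j\le\nu$. Hence $\phi_j^*$, and with it $\phi_0^*$, vanishes on the facet $t_j=0$. It follows that $\phi_0^*$ is a nonzero constant multiple of $t_1\cdots t_\nu$. But \eqref{eq:hom} also shows that $\phi_0$ vanishes where $\Lambda_0=\Lambda_{\nu+1}=0$. So $\phi_0^*$ vanishes where $t_0=t_{\nu+1}=0$, a contradiction. \hfill$\square$

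\medskip
{\it Proof of Theorem~\ref{thm:const}.} (i) For real $f\in C_c^\infty(\R)$, let
\[
\mathcal Cf(s)=\frac1\pi\int\frac{f(\omega)}{s-\iota\omega}\,d\omega .
\]
This function is analytic in $\Cp$, extends continuously to $\Cc$, vanishes at infinity, and satisfies $\re\mathcal Cf(\iota\omega)=f(\omega)$. We seek
\[
X=(s+1)^{-k}+\iota^{-k}\mathcal Cx,\qquad Y=\mathcal Cy .
\]
With $x_0(\omega)=\re\big(\iota^k(1+\iota\omega)^{-k}\big)$, we have
\begin{equation}\label{eq:pr}
\re(p_\beta X+Y)(\iota\omega)=P_\beta(\omega)\big(x_0(\omega)+x(\omega)\big)+y(\omega).
\end{equation}

Let $\iota\gamma_j$ be the distinct imaginary zeros and $\mathcal O=\R\setminus\{\gamma_j\}_j$. Let $\mathcal D$ be the convex set of pairs $(x,y)\in C_c^\infty(\R)\times C_c^\infty(\mathcal O)$ for which \eqref{eq:pr} is positive for all $\omega\in\R$ and $\beta\in\Omega$.

The set $\mathcal D$ is nonempty. Indeed, $P_\beta x_0\to1$ uniformly as $|\omega|\to\infty$. Near each $\gamma_j$, all the $P_\beta$ have the same strict sign, by (A5) and connectedness, so $x$ can be chosen to give positivity there. The remaining frequencies lie in a compact subset of $\mathcal O$, on which we take $y\ge0$ large.

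Consider the finitely many conditions
\begin{equation}\label{eq:mom}
\int x\,\omega^jd\omega=0\ \ (0\le j<k),\quad
\int\frac{y\,\omega^j\,d\omega}{|Z(\iota\omega)|^2}=0\ \ (0\le j<2\nu),\quad
\int\frac{y\,d\omega}{\omega-\gamma_j}=0\ \ (\text{all }j).
\end{equation}
Suppose no member of $\mathcal D$ satisfies them. Separation in finite dimensions gives real polynomials $R,V$, with $\deg V<2\nu$, and real numbers $\alpha_j$, not all of these being zero, such that
\[
\int(xR+y\tau)\,d\omega\ge0\ \text{ on }\mathcal D,\qquad
\tau:=\frac{V}{|Z(\iota\omega)|^2}+\sum_j\frac{\alpha_j}{\omega-\gamma_j}.
\]
Fix $\omega_*\in\mathcal O$ and reals $r_1,r_2$ with $r_1P_\beta(\omega_*)+r_2>0$ for all $\beta$. If $\varphi\ge0$ is a bump supported close enough to $\omega_*$, then adding any positive multiple of $(r_1\varphi,r_2\varphi)$ preserves $\mathcal D$. Hence $r_1R(\omega_*)+r_2\tau(\omega_*)\ge0$. Letting $(r_1,r_2)$ approach $(0,1)$, $(1,-\underline P(\omega_*))$ and $(-1,\overline P(\omega_*))$ gives
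\[
\tau\ge0,\qquad \underline P\tau\le R\le\overline P\tau\qquad\text{on }\mathcal O .
\]
A simple pole changes sign, so every $\alpha_j$ is zero. Then $V\ge0$, so $\deg V\le2\nu-2$. Also $V\equiv0$ would force $R\equiv0$. Thus $(R,V)$ is an obstruction, contrary to hypothesis.

So some $(x,y)\in\mathcal D$ satisfies \eqref{eq:mom}. The first group of conditions gives $s^kX\to1$. The second makes $Y/Z$ analytic in $\Cp$: for $j$ from one up to the multiplicity of a root $\zeta$ of $Z$, the function $(\zeta-\iota\omega)^{-j}$ is a polynomial of degree less than $2\nu$ divided by $|Z(\iota\omega)|^2$. The third gives $Y(\iota\gamma_j)=0$.

Replace $X(s)$ by $\frac12(X(s)+\overline{X(\bar s)})$, and likewise $Y$. This preserves these properties and positivity, and puts $(s+1)^kX$ and $Y$ in $\mathcal A$. By compactness, the minimum principle and convexity, $\re(pX+Y)$ has a positive lower bound on $\Cc$, uniformly for $p\in\cH(\Omega)$. Approximate $(s+1)^kX$ by an element of $\cS$ equal to one at infinity, and $Y$ by an element of $\cI$ using Lemma~\ref{lem:approx}. Lemma~\ref{lem:syn} then applies with $d=0$.

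(ii), (iii) By Theorem~\ref{thm:affine}, it suffices to exclude a constant gain. Suppose one exists, and let $\Phi$ be as in Lemma~\ref{lem:char}. In case (ii) put $P=|Z(\iota\omega)|^2R/V$. In both cases $P$ is a real rational function between $\underline P$ and $\overline P$. Hence
\begin{equation}\label{eq:h}
h(s):=\iota^kP(-\iota s)
\end{equation}
has no imaginary poles, and $h/s^k\to1$ at infinity.

Fix $\beta'\in\Omega$ and let $h_t=(1-t)p_{\beta'}+th$ for $t\in[0,1]$. Since $\Omega$ is connected, for each $t$ and $\omega$ there is $\beta\in\Omega$ with $h_t(\iota\omega)=p_\beta(\iota\omega)$. Therefore
\[
\Phi(s,h_t(s))\big/(s+1)^{\deg\chi_0+kq}
\]
never vanishes on the imaginary axis, and it tends to one at infinity uniformly in $t$. By the argument principle, its number of zeros minus its number of poles in $\Cp$ is independent of $t$. At $t=0$ this difference is zero.

In case (iii), the function at $t=1$ has no poles in $\Cp$ and vanishes at $\zeta$, since $\Phi(\zeta,0)=0$. In case (ii),
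\[
\Phi(s,h)=Z\cdot\Big(\chi_0\frac hZ+\chi_1\Big),\qquad \frac hZ=\iota^k\,\frac{Z(-s)R(-\iota s)}{V(-\iota s)} .
\]
As $V$ is real of degree at most $2\nu-2$, the second factor has at most $\nu-1$ poles in $\Cp$, whereas $Z$ has $\nu$ zeros there. In both cases the difference is positive, a contradiction.

For the last assertion, note that when $\nu=1$ an obstruction has constant $V$, so (iii) applies. \hfill$\square$

\medskip
{\it Proof of Theorem~\ref{thm:band}.} The conditions of Theorem~\ref{thm:const} are invariant under scaling of frequency, so take $\omega_0=1$. Assumption (A5) holds for small $\eps$. Put $v=\omega^2-1$ and $\Delta=(|v|+\eps)^\ell-|v|^\ell$. Expanding the product defining $P_\beta$ gives
\begin{equation}\label{eq:width}
|P_\beta-\omega^\kappa v^\ell|\le|\omega|^\kappa\Delta\qquad(\beta\in\Omega).
\end{equation}
If $\ell/\ell_*(\eps)\to\vartheta>0$ as $\eps\to0$, then $\ell\eps\to0$, and Lemma~\ref{lem:int} gives, locally uniformly in $s$,
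\begin{equation}\label{eq:I}
I(s)=\big(\vartheta\sigma(s)/\sigma-1+o(1)\big)\log\log(1/\eps).
\end{equation}
We also use the Poisson--Jensen inequality. For rational $f$ without poles in $\Cc$, it states that $\log|f(s)|\le\int\log|f(\iota\omega)|\,d\mu_s$, with equality if $f$ has no zeros in $\Cp$.

\emph{Few frequencies.} Choose closed discs in $\Cp$ around the roots of $Z$ on which $(1-\delta)\sigma(s)<\sigma$. Since $I$ increases with $\ell$, \eqref{eq:I} shows that $I\to-\infty$ on these discs, uniformly for $\ell\le(1-\delta)\ell_*$.

Suppose that obstructions exist in this range along a sequence $\eps\to0$. Form $h$ as in \eqref{eq:h}, and let $\Theta$ be the Blaschke product of the roots of $V(-\iota s)$ in $\Cp$. It has degree at most $\nu-1$, and $\Theta h/Z$ has no poles in $\Cc$. With $p_*=s^\kappa(s^2+1)^\ell$, inequality \eqref{eq:width} and Poisson--Jensen give
\[
\big|\Theta(s)h(s)/p_*(s)-\Theta(s)\big|\le e^{I(s)} .
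\]
Along a subsequence, each factor of $\Theta$ converges locally uniformly to a Blaschke factor or a unimodular constant. The limit of $\Theta$ thus has at most $\nu-1$ zeros. On the discs, however, it is also the uniform limit of $\Theta h/p_*$, so it vanishes at all $\nu$ roots of $Z$, with multiplicity. This contradiction and Theorem~\ref{thm:const}(i) give $d=0$.

\emph{Many frequencies.} First let $\ell=\lceil(1+\delta)\ell_*\rceil$, and let $\zeta$ attain the maximum defining $\sigma$. Then $I(\zeta)\to+\infty$ by \eqref{eq:I}. Consider the three polynomials in $\omega$
\begin{equation}\label{eq:three}
(v-\eps)^\ell,\qquad v^\ell,\qquad (v+\eps)^\ell .
\end{equation}
Let $P^\circ$ be their mean, and let $\Delta_\pm=(v\pm\eps)^\ell-v^\ell$. Factor
\[
\Delta_+^2+\Delta_-^2=UU^\#,\qquad U^\#(\omega):=\overline{U(\bar\omega)},
\]
where the polynomial $U$ has no roots in the open lower half-plane. Put $\omega_1=-\iota\zeta$ and $v_1=\omega_1^2-1\ne0$. Since $|U|\ge\Delta$ on $\R$, Poisson--Jensen gives $|U(\omega_1)|\ge e^{I(\zeta)}|v_1|^\ell$. Since $\ell\eps\to0$, we have $\Delta_\pm(\omega_1)=o(|v_1|^\ell)$. Consequently
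\[
\frac{|U(\omega_1)|}{|v_1|^\ell}\to\infty,\qquad \frac{|U^\#(\omega_1)|}{|v_1|^\ell}\to0,\qquad \frac{P^\circ(\omega_1)}{v_1^\ell}\to1 .
\]
Solving a real-linear equation, we find $\alpha\in\mathbb C$ with $\alpha\to0$ such that the real polynomial $P=P^\circ+\alpha U+\bar\alpha U^\#$ vanishes at $\omega_1$.

At a real $\omega$, let $r$ be the difference between the largest and smallest values in \eqref{eq:three}. Their mean is at least $r/3$ away from each of these two values, while $|P-P^\circ|\le2\sqrt2\,|\alpha|r$. So for small $\eps$, $P$ lies between them at every real $\omega$. For any $\ell'\ge\ell$, the polynomial $\omega^\kappa v^{\ell'-\ell}P$ then satisfies Theorem~\ref{thm:const}(iii) for $\ell'$ frequencies. \hfill$\square$

\medskip
{\it Proof of Corollary~\ref{cor}.} (a) If $\nu=0$, use Theorem~\ref{thm:const}(i). If $\nu\ge1$, apply Theorem~\ref{thm:band} to a narrow band inside $[a,b]$.

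(b) Suppose the interiors are disjoint, and order the intervals increasingly. Take the points $\pm b_1,\dots,\pm b_\ell$, together with $0$ if $\kappa=0$, or $\pm a_1$ if $\kappa=1$. At these $k+1$ points, all the $P_\beta$ have the same weakly alternating signs. By \eqref{eq:obs}, so does the polynomial $R$ of any obstruction. Its $k$th divided difference is zero and is a sum of terms of one sign. Thus $R$ vanishes at all the points and $R\equiv0$, which is impossible. Theorem~\ref{thm:const}(i) applies.

Conversely, suppose two of the intervals contain $[a,b]$ with $a<b$. Then the mean $P$ of two suitable $P_\beta$ has the factor $(\omega^2-a^2)^2+(\omega^2-b^2)^2$. This factor has no real roots, so it has a root $-\iota\zeta$ with $\zeta\in\Cp$. Theorem~\ref{thm:const}(iii) applies to a minimal realization of $(s-\zeta)(s-\bar\zeta)/(s+1)^3$. \hfill$\square$

\section{Example}

Consider a minimal realization of $(1-s)/(s+1)^2$, with $\kappa=0$ and $\Omega=[1,\sqrt7]^\ell$. Every $p\in\cH(\Omega)$ has $p(1)>0$, so neither kind of consensus ever brings a root to the zero. Write $x=\omega^2$.

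For $\ell=1$ a constant gain exists, by Corollary~\ref{cor}(b). For $\ell=2$, an obstruction would give a polynomial between $\underline P$ and $\overline P$ that vanishes at $\omega=\pm\iota$. Its even part $x^2-\alpha_1x+\alpha_0$ would have the same properties. The bounds at $x=0$ and as $x\to\infty$ force $\alpha_0,\alpha_1\ge0$, so it cannot vanish at $x=-1$. Hence a constant gain exists here too.

For $\ell=3$, take $P=(x+1)^2(x-5)$. Then
\[
(x-1)^3-P=12x+4,\qquad P-(x-7)^3=2(3x-13)^2 .
\]
Both are nonnegative for $x\ge0$, so Theorem~\ref{thm:const}(iii) excludes a constant gain, whatever the order of the stabilizer. Multiplying $P$ by powers of $x-1$ does the same for all $\ell>3$.

An affine gain is explicit. Take $K_0=0$ and $L=s(1-s^2)/(s+10)^6\in\cI$. For $|\omega|\le\sqrt7$, the argument of $L(\iota\omega)/(\iota\omega)$ has modulus at most $6\arctan(\sqrt7/10)<\pi/2$. Since $0\notin\Gamma$, the proof of \eqref{eq:one} applies with $\alpha=0$. One small $\epsilon$ in \eqref{eq:Y} then serves every $\ell$. Thus $d(\cR(\Omega))$ is $0$ for $\ell\le2$ and $1$ for $\ell\ge3$.

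\section{Conclusions}

We have measured how much retuning a learned companion-form internal model requires when the frequencies lie in a known compact set free of transmission zeros. An affine gain is always enough. A constant gain serves every number of frequencies in a band exactly when the agent has no open right half-plane zeros. For the single-input single-output agents of Theorem~\ref{thm:hull} and sufficiently many frequencies, stabilizing all intermediate estimates takes degree one with root consensus and degree $\nu$ with coefficient consensus. We have not obtained an exact constant-gain criterion when both $q\ge2$ and $\nu\ge2$, nor bounds on the order or robustness margin of the stabilizers.

\section*{Appendix}

{\it Proof of Lemma~\ref{lem:approx}.} Let $\iota\gamma_j$ be the distinct imaginary zeros. Choose an integer $J$ at least as large as the order of vanishing of $g/(s+1)^2$ at each of them and at infinity. Put
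\[
\phi_\epsilon(s)=\Big(\frac1{1+\epsilon s}\prod_j\frac{s-\iota\gamma_j}{s-\iota\gamma_j+\epsilon}\Big)^J\in\cS .
\]
Then $|\phi_\epsilon|\le1$ on $\Cc$. As $\epsilon\to0$, $\phi_\epsilon\to1$ uniformly outside any neighborhood of infinity and the points $\iota\gamma_j$. Since $Y$ vanishes at these points, $\phi_\epsilon Y\to Y$ uniformly. For fixed $\epsilon$, the function $\phi_\epsilon Y(s+1)^2/g$ belongs to $\mathcal A$, so it is a uniform limit of elements of $\cS$. Multiplying by $g/(s+1)^2$ shows that $\phi_\epsilon Y$ lies in the closure of $\cI$. \hfill$\square$

\bigskip
{\it Proof of Lemma~\ref{lem:int}.} With $t=\eps/|v|$, write $(1+t)^\ell-1=(1+t)^\ell\big(1-(1+t)^{-\ell}\big)$. Bernoulli's inequality and $\ell\eps\le1$ give
\[
\frac{\ell\eps}{|v|+1}\le1-(1+t)^{-\ell}\le\frac{\ell\eps}{|v|}.
\]
Both $\log|v|$ and $\log(|v|+1)$ are $\mu_s$-integrable, locally uniformly in $s$. Hence
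\[
I(s)=\log(\ell\eps)+\ell\int\log(1+\eps/|v|)\,d\mu_s+O(1).
\]
The region $|v|>1/2$ contributes $O(\eps)$ to the integral. On $|v|\le1/2$, the image of $\mu_s$ under $\omega\mapsto v$ has a density that is Lipschitz in $v$. Its value at $v=0$ is
\[
\frac1{2\pi}\re\Big(\frac1{s-\iota}+\frac1{s+\iota}\Big)=\frac{\sigma(s)}{2\pi}.
\]
Replacing the density by this value changes the integral by $O(\eps)$, because $|v|\log(1+\eps/|v|)\le\eps$. Finally,
\[
\int_{-1/2}^{1/2}\log(1+\eps/|v|)\,dv=2\eps\log(1/\eps)+O(\eps).
\]
Since $\ell\eps\le1$, the formula follows. \hfill$\square$

\end{document}
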